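# THE SECANT CONDITION FOR GENERAL MONOTONE KINETICS: AN EXACT GLOBAL THRESHOLD FOR DELAYED INHIBITORY FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider inhibitory loops of scalar stages $\dot x=f(x,u)$, on compact invariant intervals and with constant delays. Each rate law is monotone and obeys derivative bounds given by a gain and a time constant, but its form is otherwise arbitrary. We find the exact loop gain below which all such loops are globally stable. It is the same as for linear loops. For $n\ge 3$ stages it equals the secant bound $\sec^n(\pi/n)$ without delay, and it decreases to the small-gain bound $1$ as the delay grows. An analogous exact result holds for networks with a normal connection matrix and a common delay. The bounds must be imposed stage by stage: a delay-free loop can oscillate although the loop gain of its Jacobian is at most $1+\varepsilon$ at every point.

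## 1 Introduction

Sontag [15] asked for conditions on gains which exclude oscillations in inhibitory cascades, such as those of MAPK signaling, without knowledge of the equilibrium. That paper compares two tests. The small-gain test requires a loop gain below $1$, and it is global and valid for all delays. The secant test [17, 18] allows a loop gain up to $\sec^n(\pi/n)$, which is $8$ for three stages, but it is local and allows no delay.

Arcak and Sontag [3, 4] later made the secant test global for delay-free loops with separable rate laws $-\alpha(x)+\beta(x)h(u)$. Their Lyapunov function depends on this form, which already fails for competitive inhibition of an enzyme.

Here we treat general monotone rate laws and delays together, and obtain a threshold which cannot be improved. The main step is to show that, in a suitable mean-square sense, a nonlinear stage followed by a delay produces no more phase lag than a linear stage with the same attenuation.

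### 1.1 The Threshold

A *stage* is a system $\dot x=f(x,u)$ with state in a compact interval $X$ and input in a compact interval $U$. We assume that $f$ is $\mathcal C^1$ near $X\times U$ and that $f(\min X,u)\ge 0\ge f(\max X,u)$ for $u\in U$, so that $X$ is invariant.

**Definition 1.1** Let $\gamma>0$ and $T\ge 0$. A stage has *type* $(\gamma,T)$ if, on $X\times U$,
$$f_x<0,\qquad 0\le f_u\le\gamma\,|f_x|,\qquad T f_u\le\gamma. \tag{1}$$
□

The model is the linear stage $T\dot x=\gamma u-x$. The gain bound says that every level curve of $f$ has slope $dx/du\le\gamma$, whereas [15] asks this of the zero level only. If $T=0$, the speed of the stage is unrestricted.

An *inhibitory loop* is a system
$$\dot x_i(t)=f_i\big(x_i(t),\,\sigma_i x_{i-1}(t-\tau_i)\big),\qquad i=1,\dots,n, \tag{2}$$
with indices modulo $n$, delays $\tau_i\ge0$, signs $\sigma_i=\pm1$ whose product is $-1$, and $\sigma_iX_{i-1}\subseteq U_i$. Initial histories are continuous, with values in $X_1\times\dots\times X_n$. We call a system *globally stable* if it has a locally exponentially stable equilibrium which attracts every solution.

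Write $\tau=\tau_1+\dots+\tau_n$. Given $T_1,\dots,T_n$, call $(\phi_1,\dots,\phi_n,\omega)\in[0,\pi/2)^n\times[0,\infty)$ *admissible* if
$$\omega T_i\le\tan\phi_i\ \text{ for all } i,\qquad \phi_1+\dots+\phi_n+\omega\tau\ge\pi .$$
With the convention $\inf\emptyset=\infty$, put
$$\Gamma^*:=\inf\{\sec\phi_1\cdots\sec\phi_n \mid (\phi,\omega)\text{ admissible}\}. \tag{3}$$

**Theorem 1** *Fix the signs, the delays, and the types $(\gamma_i,T_i)$.*

1. *If $\gamma_1\cdots\gamma_n<\Gamma^*$, then every inhibitory loop with these data is globally stable.*
2. *If $\gamma_1\cdots\gamma_n>\Gamma^*$, then some inhibitory loop with these data has a nonconstant periodic solution, and is linear in a neighborhood of that solution.*

The threshold is explicit in three cases.

- If $\tau=0$, then $\Gamma^*=\sec^n(\pi/n)$ for $n\ge3$, and $\Gamma^*=\infty$ for $n\le2$.
- If $\tau>0$ and all $T_i=0$, then $\Gamma^*=1$.
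- If $\tau>0$ and all $T_i=T>0$, then
$$\Gamma^*=\sec^n\phi,\qquad\text{where }\ n\phi+\frac{\tau}{T}\tan\phi=\pi,\quad 0<\phi<\frac\pi2 . \tag{4}$$

For the first and third cases, replace every $\phi_i$ by the average of the $\phi_i$. This preserves admissibility, and does not increase the product because $\log\sec$ is convex. For $n=3$ and $\tau/T=0,\ 0.1,\ 1,\ 10$, the threshold is approximately $8,\ 6.2,\ 2.5,\ 1.09$.

Section 2 gives a secant lemma for abstract signals, and Section 3 shows that nonlinear stages satisfy its hypothesis. Section 4 proves Theorem 1 and the result for networks. Section 5 obtains the same threshold for separable stages from their steady-state gains, applies it to MAPK cascades, and gives the counterexample.

Delay-dependent secant conditions for linearized loops appear in [1, 19], and further linear generalizations in [7, 14]. Earlier global results include the Popov analysis of loops with one nonlinearity [18], the monotone small-gain theorem [2], and the delay-free compound-matrix tests of [20]. We take from [16] the idea of adding angles around the loop; see [6] for its graphical form. Passivity between the derivatives of input and output is used in [9, 11], and noncausal multipliers are classical [21]. To our knowledge, Lemma 3.1 and Proposition 3.3, on which Theorem 1 rests, are new.

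## 2 Angles and Cascades

A *signal* is a bounded continuous function, scalar or vector valued, defined for all large $t$. It is *regular* if its derivative is also a signal. We write $a^s(t):=a(t-s)$.

Fix a free ultrafilter on $\mathbb N$, and let $\operatorname{av}[a]$ be the limit of $\frac1L\int_{t_0}^La(t)\,dt$ along it. This mean is linear, positive, independent of $t_0$, and invariant under shifts. It vanishes on derivatives of regular signals. Put
$$\langle a,b\rangle:=\operatorname{av}[a\cdot b],\qquad \|a\|:=\langle a,a\rangle^{1/2}.$$
Like the asymptotic amplitude of [15], the number $\|\dot x\|$ measures persistent motion without reference to an equilibrium. It also comes with angles. For signals of nonzero norm, $\angle(a,b)\in[0,\pi]$ is defined as usual and satisfies the triangle inequality.

For regular $a,b$ we have $\langle\dot a,b\rangle=-\langle a,\dot b\rangle$, so $\dot a$ is orthogonal to $a$. If $a$ is regular, $b$ is any signal, and both have nonzero norm, then
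$$\langle b,\dot a\rangle\le\|b\|\,\|\dot a\|\sin\angle(b,a), \tag{5}$$
$$\angle(a,a^s)\le s\,\|\dot a\|/\|a\|\qquad(s\ge0). \tag{6}$$
Inequality (5) follows by projecting $b$ on the orthogonal complement of $a$. For (6), the Cauchy–Schwarz inequality and Fubini's theorem give $\|a-a^{s/m}\|\le (s/m)\|\dot a\|$. Hence $\angle(a,a^s)\le 2m\arcsin\big(s\|\dot a\|/(2m\|a\|)\big)$ for large $m$, and we let $m\to\infty$.

**Definition 2.1** A pair of signals $(v,w)$ is a *$(\gamma,T)$-lag pair* if either $\|w\|=0$, or there is $\phi\in[0,\pi/2)$ such that
$$\|w\|=\gamma\|v\|\cos\phi,\qquad\angle(v,w)\le\phi,$$
and, when $T>0$,
$$\angle(v,w^s)\le\phi+\frac sT\tan\phi\qquad\text{for all } s>0. \tag{7}$$
□

The right side of (7) is the phase lag of the linear stage $T\dot x=\gamma u-x$ followed by a delay $s$, at the frequency where its gain is $\gamma\cos\phi$.

**Lemma 2.2** *(Secant lemma.)* Let $w_1,\dots,w_n$ be signals and $v_i:=\sigma_iw_{i-1}^{\tau_i}$, with signs and delays as in (2). If each $(v_i,w_i)$ is a $(\gamma_i,T_i)$-lag pair and $\gamma_1\cdots\gamma_n<\Gamma^*$, then all $\|w_i\|=0$.

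*Proof.* If $\|w_i\|>0$, then $\|w_{i-1}\|=\|v_i\|>0$. So if the conclusion fails, all the norms are positive. The angles $\phi_i$ of Definition 2.1 then satisfy $\prod\sec\phi_i=\prod\gamma_i$. We obtain a contradiction by finding $\omega$ such that $(\phi,\omega)$ is admissible.

Put $z_0:=w_n$ and $z_i(t):=\sigma_1\cdots\sigma_i\,w_i(t+\tau_1+\dots+\tau_i)$. The pair $(z_{i-1},z_i)$ differs from $(v_i,w_i)$ by a common shift and sign, and $z_n^\tau=-z_0$. Therefore
$$\pi=\angle(z_0,z_n^\tau)\le\phi_1+\dots+\phi_{n-1}+\angle(v_n,w_n^\tau). \tag{8}$$
If $\tau=0$, take $\omega=0$. If $\tau>0$ and all $T_i=0$, take $\omega=\pi/\tau$. Otherwise let $\omega$ be the least of the numbers $(\tan\phi_i)/T_i$ with $T_i>0$. After a cyclic relabeling it is attained at $i=n$. Then (7) and (8) give $\pi\le\sum\phi_i+\omega\tau$. ∎

## 3 A Popov Inequality for Nonlinear Stages

In this section, $x$ is a solution of a stage of type $(\gamma,T)$ with a regular input $u$. Then $w:=\dot x=f(x,u)$ is regular. For $\ell\ge0$, we average $w$ over the future:
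$$\xi(t):=\int_0^\infty e^{-r}\,w(t+\ell r)\,dr,\qquad\text{so that}\qquad w=\xi-\ell\dot\xi. \tag{9}$$
The signal $\xi$ is also regular.

**Lemma 3.1** For every $\ell\ge0$,
$$\gamma\langle\dot u,\xi\rangle\ge\|\xi\|^2+\ell T\|\dot\xi\|^2. \tag{10}$$

*Proof.* We first compare two points of $X\times U$, writing $\Delta$ for increments between them. We claim that
$$\Delta x>0\ \text{ and }\ \Delta f\ge0\quad\Longrightarrow\quad\gamma\Delta u\ge\Delta x+T\Delta f. \tag{11}$$
By the mean value theorem, $b\,\Delta u=a\,\Delta x+\Delta f$, where $a=|f_x|$ and $b=f_u$ are evaluated at an intermediate point. The right side is positive, so $b>0$. By (1), $\gamma a/b\ge1$ and $\gamma/b\ge T$, which proves (11).

Let $G:=\gamma u-x-Tw$. Fix an interval $(t_0,L)$ and a level $c>0$. Let $(t_1,t_2)$ be a component of $\{\xi>c\}\cap(t_0,L)$ with $t_0<t_1<t_2<L$. Then $\xi(t_1)=\xi(t_2)=c$ and $\dot\xi(t_1)\ge0\ge\dot\xi(t_2)$. By (9),
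$$x(t_2)-x(t_1)=\int_{t_1}^{t_2}\xi\,dt>0,\qquad w(t_2)-w(t_1)=\ell\big(\dot\xi(t_1)-\dot\xi(t_2)\big)\ge0 .$$
So (11) gives $G(t_2)\ge G(t_1)$. On an interior component of $\{\xi<-c\}$ these inequalities are reversed, and (11) with the two points exchanged gives $G(t_2)\le G(t_1)$.

Each of the two sets has at most two components which touch $t_0$ or $L$. Taking all sets inside $(t_0,L)$, we conclude that
$$\int_{t_0}^L\xi\dot G\,dt=\int_0^{\sup|\xi|}\Big(\int_{\{\xi>c\}}\dot G\,dt-\int_{\{\xi<-c\}}\dot G\,dt\Big)dc\ \ge\ -8\sup|\xi|\,\sup|G| .$$
The bound is independent of $L$, so $\langle\dot G,\xi\rangle\ge0$. Hence
$$\gamma\langle\dot u,\xi\rangle\ge\langle w,\xi\rangle-T\langle w,\dot\xi\rangle=\|\xi\|^2+\ell T\|\dot\xi\|^2 .$$
∎

For $\theta>0$ and $\alpha\ge0$, define
$$K_\theta(\alpha):=\sec\phi,\qquad\text{where }\ \phi+\theta\tan\phi=\alpha,\quad \phi\in[0,\pi/2).$$
This function is strictly increasing in $\alpha$.

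**Lemma 3.2** Let $q:=\theta/(1+\theta)$. For all $\psi\in[0,\pi]$ and $\nu\ge0$,
$$K_\theta(\psi+\theta\nu)\,(\cos\psi+q\nu\sin\psi)\le1+q\nu^2. \tag{12}$$

*Proof.* Let $\phi+\theta\tan\phi=\psi+\theta\nu$. Put $p:=\tan\phi$ and $d:=\phi-\psi=\theta(\nu-p)$, so that $|d|\le\pi$. Let $F$ be the right side of (12) minus the left side. We have
$$\sec\phi\cos\psi=\cos d+p\sin d,\qquad \sec\phi\sin\psi=p\cos d-\sin d,\qquad q\nu=(1-q)(\theta p+d).$$
Substitution gives
$$F=(1+q\nu p)(1-\cos d)+(1-q)\Big[\frac{d^2}\theta+d\sin d+p\,(d-\sin d)\Big].$$
If $d\ge0$, every term is nonnegative.

Suppose that $d=-m<0$, and put $A:=\theta p=m+\theta\nu\ge m$. Dropping nonnegative terms,
$$F\ge(1-q)\,p\,\Big[(A-m)(1-\cos m)+\frac{m^2}A-(m-\sin m)\Big].$$
On $[0,\pi]$ we have $1-\cos m\ge2m^2/\pi^2$ and $\sin m\ge m(\pi-m)/\pi$. (By symmetry it suffices to check the latter on $[0,\pi/2]$, where it follows from $\sin m\ge m-m^3/6$.) So the bracket is at least
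$$m^2\Big[\frac{2(A-m)}{\pi^2}+\frac1A-\frac1\pi\Big].$$
This is nonnegative if $A\le\pi$. It is also nonnegative if $A>\pi$, since then $\frac1\pi-\frac1A=\frac{A-\pi}{\pi A}\le\frac{A-m}{\pi^2}$. ∎

**Proposition 3.3** For a stage of type $(\gamma,T)$ with a regular input, $(\dot u,\dot x)$ is a $(\gamma,T)$-lag pair.

*Proof.* Put $v:=\dot u$, and assume $\|w\|>0$. With $\ell=0$, inequality (10) reads $\gamma\langle v,w\rangle\ge\|w\|^2$. Hence $\|w\|=\gamma\|v\|\cos\phi$ for some $\phi\in[0,\pi/2)$, and $\angle(v,w)\le\phi$.

Now let $T,s>0$. Take $\theta:=s/T$, $q:=\theta/(1+\theta)$, and $\ell:=qT$. We have $\|\xi\|>0$, since otherwise (10) gives $\|\dot\xi\|=0$ and then $\|w\|=0$. Put
$$\nu:=T\|\dot\xi\|/\|\xi\|,\qquad\chi:=\arctan(q\nu).$$
By (9), $\angle(\xi,w)=\chi$ and $\|w\|=\|\xi\|\sec\chi$. By (10), $\angle(v,\xi)<\pi/2$, so $\psi:=\angle(v,\xi)+\chi$ lies in $[0,\pi)$. Since $\gamma\|v\|=\|\xi\|\sec\chi\sec\phi$, inequality (10) becomes
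$$(1+q\nu^2)\cos\phi\le\frac{\cos(\psi-\chi)}{\cos\chi}=\cos\psi+q\nu\sin\psi .$$
Lemma 3.2 now gives $K_\theta(\psi+\theta\nu)\le\sec\phi$, that is, $\psi+\theta\nu\le\phi+\theta\tan\phi$. Finally, by (6),
$$\angle(v,w^s)\le\angle(v,\xi)+\angle(\xi,\xi^s)+\angle(\xi^s,w^s)\le\psi+\theta\nu .$$
This proves (7). ∎

## 4 Systems of Delay-Differential Equations

A *network* with connection matrix $W\in\mathbb R^{n\times n}$ is a system of stages
$$\dot x_i(t)=f_i\Big(x_i(t),\ \sum_jW_{ij}\,x_j(t-\tau_i)\Big), \tag{13}$$
where $(Wx)_i\in U_i$ for all $x\in X_1\times\dots\times X_n$. Inhibitory loops are a special case. For large $t$, all states and inputs along a solution are regular signals.

We fix a smooth bounded function $\operatorname{sat}$ with $0\le\operatorname{sat}'\le1$ and $\operatorname{sat}(u)=u$ near $0$. If $-ax+bu$ satisfies (1), then so does $-ax+b\operatorname{sat}(u)$, and the latter leaves $[-R,R]$ invariant for large $R$. Thus every linear network which satisfies (1) agrees near the origin with a network in our sense.

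**Lemma 4.1** Fix $W$, the delays, and the types $(\gamma_i,T_i)$. Suppose that:

(a) every solution of every network with these data has $\|\dot x\|=0$;

(b) $\det(I-DW)\ne0$ for every diagonal $D$ with $0\le D_{ii}\le\gamma_i$.

Then every network with these data is globally stable.

*Proof.* *Local stability.* Consider linear stages $-a_ix+b_iu$ which satisfy (1) for the given types. For $\rho\in[0,1]$, the stages $-a_ix+\rho b_iu$ also satisfy (1). Their network has the characteristic function
$$\det\big(zI+\operatorname{diag}(a_i)-\rho\operatorname{diag}(b_ie^{-z\tau_i})\,W\big).$$
By (b), $z=0$ is not a root. A nonzero imaginary root would give a small sinusoidal solution of the saturated network, contrary to (a). Roots in the closed right half-plane are bounded uniformly in $\rho$, and there are none for $\rho=0$. By the argument principle there are none for $\rho=1$.

This applies to the linearization at any equilibrium of (13). By the principle of linearized stability [10], every equilibrium is locally exponentially stable.

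*Convergence.* Let $x$ be a solution and $\bar\tau:=\max\tau_i$. Since $\|\dot x\|=0$, there are $t_k\to\infty$ with $\int_{t_k-\bar\tau}^{t_k+1}|\dot x|^2dt\to0$. Along a subsequence, $x(t_k+\cdot)$ converges uniformly on $[-\bar\tau,1]$ to a constant $\bar x$. Integrating the equation over $[t_k,t_k+1]$ shows that $\bar x$ is an equilibrium. Its local stability implies $x(t)\to\bar x$.

The basins of the equilibria are therefore disjoint open sets which cover the connected space of initial histories. So there is exactly one equilibrium. ∎

*Proof of Theorem 1.* For part 1, Proposition 3.3 and Lemma 2.2, with $w_i=\dot x_i$, give hypothesis (a) of Lemma 4.1. Hypothesis (b) holds because $\det(I-DW)=1+\prod D_{ii}$ for an inhibitory loop.

For part 2, choose an admissible $(\phi,\omega)$ with $\prod\sec\phi_i<\prod\gamma_i$. Increasing the $\phi_i$ slightly, and then $\omega$ if necessary, we may assume that all these numbers are positive. Put $S_i:=(\tan\phi_i)/\omega\ge T_i$. Keeping the $S_i$ fixed, decrease $\omega$ until
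$$\sum_i\arctan(\omega S_i)+\omega\tau=\pi .$$
We still have $\omega>0$ and $\prod|1+\mathrm i\omega S_i|<\prod\gamma_i$. Choose $\gamma_i'\in(0,\gamma_i]$ with $\prod\gamma_i'=\prod|1+\mathrm i\omega S_i|$.

The stages $f_i=(\gamma_i'\operatorname{sat}(u)-x)/S_i$ have the required types. Near the origin their loop is linear, with characteristic equation
$$\prod_i(1+S_iz)+e^{-z\tau}\prod_i\gamma_i'=0 .$$
This equation has the root $z=\mathrm i\omega$, so the loop has small sinusoidal solutions. ∎

### 4.1 Networks with a Normal Connection Matrix

Symmetric, skew-symmetric and circulant matrices are all normal. For a normal connection matrix, a single linear system decides the stability of the whole nonlinear class. The linear stability region in condition 3 below is classical [13].

**Theorem 2** *Let $W$ be a real normal matrix, let all the delays in (13) equal $s>0$, and let $T>0$ and $\theta:=s/T$. The following are equivalent:*

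1. *Every network (13) whose stages have type $(1,T)$ is globally stable.*
2. *The linear system $T\dot x(t)=-x(t)+Wx(t-s)$ is exponentially stable.*
3. *Every eigenvalue $re^{\mathrm i\alpha}$ of $W$, with $r\geq 0$ and $|\alpha|\le\pi$, satisfies $r<K_\theta(|\alpha|)$.*

*Proof.* To see that 1 implies 2, take $f_i=(\operatorname{sat}(u)-x)/T$.

Suppose that 3 fails for an eigenvalue, where by conjugation we may take $\alpha\in[0,\pi]$. For $p\ge0$, let $\nu(p)\ge0$ be the unique solution of $\arctan\frac{\nu}{1+p}+\theta\nu=\alpha$, and put $z:=p+\mathrm i\nu(p)$. Then $(1+z)e^{\theta z}$ has argument $\alpha$. Its modulus is continuous in $p$, equals $K_\theta(\alpha)\le r$ at $p=0$, and tends to infinity. So $(1+z)e^{\theta z}=re^{\mathrm i\alpha}$ for some $p\ge0$. Then $z/T$ is a characteristic root, and 2 fails.

Assume 3. Let $q:=\theta/(1+\theta)$. Given a solution, define the vector signal $\xi$ by (9) with $w=\dot x$ and $\ell=qT$, and put $\eta:=W\xi^s$. The input vector has derivative $\eta-\ell\dot\eta$. Summing (10) over the stages gives
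$$\langle\eta,\xi+\ell\dot\xi\rangle\ge\|\xi\|^2+\ell T\|\dot\xi\|^2. \tag{14}$$
Since $W$ is normal, $\mathbb R^n$ is an orthogonal sum of invariant lines and planes. On each, $W$ multiplies lengths by $r$ and turns vectors through $|\alpha|$, for an eigenvalue $re^{\mathrm i\alpha}$. Both sides of (14) split accordingly.

Consider one component $(\xi_k,\eta_k)$. If $\|\eta_k\|=0$, it contributes nothing to the left side. Otherwise put $\nu:=T\|\dot\xi_k\|/\|\xi_k\|$ and $\psi:=\angle(\eta_k,\xi_k)$. By (6),
$$|\alpha|=\angle(\eta_k,\xi_k^s)\le\psi+\theta\nu .$$
By (5) and (12),
$$\langle\eta_k,\xi_k+\ell\dot\xi_k\rangle\le r\|\xi_k\|^2(\cos\psi+q\nu\sin\psi)\le\frac r{K_\theta(|\alpha|)}\big(\|\xi_k\|^2+\ell T\|\dot\xi_k\|^2\big).$$
All the ratios $r/K_\theta(|\alpha|)$ are below $1$. Thus (14) forces $\|\xi\|=\|\dot\xi\|=0$, and so $\|\dot x\|=0$.

It remains to check (b) in Lemma 4.1. By (12) with $\nu=0$, every eigenvalue has real part below $1$. By normality, $y^\top Wy<|y|^2$ for $y\ne0$. If $y=DWy$ with $0\le D_{ii}\le1$, then $y_i(Wy)_i\ge y_i^2$ for each $i$, and hence $y=0$. ∎

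## 5 Examples and a Counterexample

### 5.1 Separable Stages and MAPK Cascades

For separable rate laws, the same threshold holds with steady-state gains. Consider
$$\dot x_i=\beta_i(x_i)\big(u_i-g_i(x_i)\big),\qquad y_i=h_i(x_i),\qquad u_i=\sigma_iy_{i-1}^{\tau_i}, \tag{15}$$
with $\mathcal C^1$ functions, on a compact invariant box, and with $\prod\sigma_i=-1$. The case $\tau=0$ of the next result is due to Arcak and Sontag [4].

**Theorem 3** *Suppose that $\beta_i>0$, $g_i'>0$, $0\le h_i'\le\gamma_ig_i'$ and $T_i\beta_ih_i'\le\gamma_i$ on the box. If $\gamma_1\cdots\gamma_n<\Gamma^*$, then (15) is globally stable.*

*Proof.* Fix a solution and a stage, and drop the index. Put $\tilde u:=u-\operatorname{av}[u]$ and $\tilde y:=y-\operatorname{av}[y]$. Choose $x^*$ in the state interval with $h(x^*)=\operatorname{av}[y]$.

For any continuous $H$, the signal $H(x)\dot x$ has mean zero. Since $u=g(x)+\dot x/\beta(x)$, this gives
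$$\gamma\langle\tilde u,\tilde y\rangle=\gamma\operatorname{av}\big[(g(x)-g(x^*))(h(x)-h(x^*))\big]\ge\|\tilde y\|^2,$$
$$\gamma\langle\tilde u,\dot y\rangle=\gamma\operatorname{av}\big[h'(x)\dot x^2/\beta(x)\big]\ge T\|\dot y\|^2 .$$
Suppose that $\|\tilde y\|>0$. The first inequality gives $\|\tilde y\|=\gamma\|\tilde u\|\cos\phi$ with $\angle(\tilde u,\tilde y)\le\phi<\pi/2$. The second, with (5), gives
$$T\|\dot y\|\le\gamma\|\tilde u\|\sin\phi=\|\tilde y\|\tan\phi .$$
By (6), $(\tilde u,\tilde y)$ is a $(\gamma,T)$-lag pair.

Lemma 2.2 now shows that all $\tilde y_i$, and so all $\tilde u_i$, have norm zero. Therefore $\operatorname{av}[\dot x_i^2/\beta_i(x_i)]=\langle\tilde u_i,\dot x_i\rangle=0$, and $\|\dot x\|=0$.

The characteristic equation at an equilibrium is that of the linear loop with $a_i=\beta_ig_i'$ and $b_i=\beta_ih_i'$. These coefficients satisfy (1), so all roots have negative real part, as shown in Section 4. The convergence argument of Lemma 4.1 completes the proof. ∎

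The MAPK model of [15] has three stages $\dot x_i=-\alpha_i(x_i)+u_i\beta_i(x_i)$ on $[0,1]$, where
$$\alpha_i(x)=\frac{b_ix}{c_i+x},\qquad\beta_i(x)=\frac{d_i(1-x)}{e_i+1-x}.$$
The inputs $u_1,u_2,u_3$ are delayed values of $\mu/(1+kx_3)$, $x_1$ and $x_2$. All solutions enter an invariant box $[0,1-\varepsilon]^3$. There the model has the form (15), with $g_i=\alpha_i/\beta_i$, $h_1(x)=h_2(x)=x$, $h_3(x)=-\mu/(1+kx)$ and $\sigma_1=-1$.

Let $\lambda_i$ be a Lipschitz constant of $g_i^{-1}$. Since $\beta_i\le d_i$, Theorem 3 gives global stability whenever
$$k\mu\,\lambda_1\lambda_2\lambda_3<\Gamma^*,\qquad\text{with }T_i=\lambda_i/d_i .$$
Condition (13) of [15] has $1$ on the right side. Here $\Gamma^*>1$ for every finite delay.

Suppose instead that the feedback is competitive, so that the first activation rate is
$$\frac{\mu d_1(1-x_1)}{e_1(1+kx_3)+1-x_1}.$$
This stage is not separable. Differentiation shows that, with input $-x_3$, it has type $(k,\,4/(\mu d_1))$. The other two stages have types $(\gamma_i,\gamma_i/d_i)$, where $\gamma_i=\max_{[0,1]}\beta_i/\alpha_i'$. Theorem 1 gives global stability when $k\gamma_2\gamma_3<\Gamma^*$.

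**Remark 5.1** The threshold is exact for the class of loops with given types. An individual loop may remain stable beyond it. In particular, we do not determine the exact critical feedback strength for the numerical example of [15]. □

### 5.2 The Pointwise Secant Condition

One might hope to unite Theorems 1 and 3, at least without delay, by requiring only that the Jacobian satisfy the secant condition at each point. This fails for every bound above $1$.

**Theorem 4** *For every $n\ge3$ and $\kappa>1$, there is a smooth delay-free inhibitory loop (2), with $\partial_xf_i<0<\partial_uf_i$, which has a nonconstant periodic solution although*
$$\prod_{i=1}^n\frac{\partial_uf_i}{|\partial_xf_i|}(x_i,\sigma_ix_{i-1})\le\kappa^n\qquad\text{for all }x\in\mathbb R^n. \tag{16}$$

*Proof.* We use three inverting stages which rise quickly but leave their upper range slowly.

Let $h(y):=\tanh(\kappa y)$, and choose $0<a<b<h(a)$. Put $\delta:=h(a)-b$ and $L:=2/\delta$. Choose $\varepsilon\in(0,1)$ with $(b-a)/(4\varepsilon)>nL$. Take smooth functions $\beta$ and $\Phi$ on $\mathbb R$ such that:

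- $\varepsilon\le\beta\le1$, with $\beta=1$ on $(-\infty,a]$ and $\beta=\varepsilon$ on $[(a+b)/2,\infty)$;
- $\Phi'>0$, $\Phi(e)=e$ for $e\le0$, and $\Phi(\delta)\ge\delta/\varepsilon$.

Set $(\sigma_j,\beta_j):=(-1,\beta)$ for $j\le3$, and $(\sigma_j,\beta_j):=(1,1)$ for $j>3$. Consider
$$\dot y_j=\beta_j(y_j)\,\Phi\big(\sigma_jh(y_{j-1})-y_j\big). \tag{17}$$
The cube $[-1,1]^n$ is invariant. The origin is the only equilibrium, since the composition of the maps $\sigma_jh$ is decreasing.

Introduce coordinates $x_j:=\int_0^{y_j}dr/\beta_j(r)$, with inverse $y_j=P_j(x_j)$. The system becomes
$$\dot x_j=\Phi\big(\sigma_jh(P_{j-1}(x_{j-1}))-P_j(x_j)\big).$$
This is an inhibitory loop with the required signs. Its $j$th factor in (16) is $h'(y_{j-1})P_{j-1}'(x_{j-1})/P_j'(x_j)$. The product of these factors is $\prod h'(y_j)\le\kappa^n$.

It remains to find a periodic solution of (17). For $\zeta=\pm1$, our choices imply the following rule.

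$(*)$ If $\zeta\sigma_jy_{j-1}\ge a$ and $\zeta y_j\le b$, then $\zeta\dot y_j>0$. Moreover $\zeta\dot y_j\ge\delta$, except possibly when $\zeta=-1$, $j\le3$ and $y_j>a$.

For $i\in\{1,2,3\}$, put $\zeta_i^i:=1$ and $\zeta_j^i:=\sigma_j\zeta_{j-1}^i$ for $j=i+1,\dots,i+n-1$, modulo $n$. Define
$$R_i:=\{y\in[-1,1]^n\mid y_i\ge a,\ \ \zeta_j^iy_j\ge b\text{ for all }j\ne i\}.$$
By $(*)$, a solution which starts in $R_i$ stays there as long as $y_i\ge a$.

Suppose that $y(t_0)\in R_i$ and $y_i(t_0)=a$. Let $p$ be the cyclic predecessor of $i$ in $\{1,2,3\}$. At time $t_0$ we have $y_j\ge b$ for $j=p,\dots,i-1$, in cyclic order. Above $(a+b)/2$, the variable $y_p$ falls at speed at most $2\varepsilon$. Hence $y_p\ge a$ throughout $J:=[t_0,t_0+nL]$. By $(*)$, it follows that $y_{i-1}\ge a$ on $J$, and then that $y_i\le a$ on $J$.

The only index $j\le3$ with $\zeta_j^p=-1$ is $j=i$. So on $J$ the exception in $(*)$ never occurs for the signs $\zeta_j^p$. Apply $(*)$ successively to $j=i,i+1,\dots,p-1$. Each inequality $\zeta_j^py_j\ge b$ is reached within a further time $L$, and then persists on the rest of $J$. Thus $y(t_0+nL)\in R_p$.

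Repeating this argument, we see that a solution which starts in $R_1$ satisfies $\max\{y_1,y_2,y_3\}\ge a$ for all $t\ge0$. Its omega-limit set contains no equilibrium.

The theorem of Mallet-Paret and Smith [12] applies to smooth cyclic systems $\dot y_j=F_j(y_j,y_{j-1})$ on $\mathbb R^n$ with $\partial F_j/\partial y_{j-1}\ne0$. It states that the omega-limit set of a bounded solution is a nonconstant periodic orbit whenever it contains no equilibrium. This completes the proof. ∎

**Remark 5.2** For $\kappa<\sec(\pi/n)$, the Jacobian in the $x$ coordinates is Hurwitz everywhere. So the Markus–Yamabe property, known to fail for general systems [5, 8], fails already for three-stage inhibitory loops.

In the $y$ coordinates, each stage has a globally attracting steady state which is a $\kappa$-Lipschitz function of its input. Hence, when only such steady-state gains are known, the small-gain bound $1$ of [15] cannot be raised for $n\ge3$, even without delays.

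Finally, for $\kappa<\sec(\pi/n)$, system (17) would be globally stable if $\beta$ were constant, by Theorem 1, or if $\Phi$ were linear, by Theorem 3. The oscillation requires both nonlinearities. □
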